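\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\lu}{\underline{\lambda}}

\begin{document}

\title{Optimal posterior contraction for the jump law of a multidimensional compound Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $d$-dimensional compound Poisson process is recorded at $n$ times with spacing $\Delta\le1$. We find the optimal rate for recovering its L\'evy density in the Hellinger distance. If the square root of this density has smoothness $\beta$, the rate is
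$\max\{(n\Delta)^{-\beta/(2\beta+d)},n^{-\beta/(4\beta+d)}\}$.
For fixed $\Delta$ it is thus always slower than $n^{-1/4}$. One prior on normal mixtures, depending on neither $n$ nor $\beta$, attains this rate. At the same time it attains the minimax rate $(n\Delta)^{-\beta/(2\beta+d)}$ for the law of the increments and for the L\'evy density in $L^1$, with no logarithmic factors. We also show that the Dirichlet mixture prior used in earlier work is polynomially suboptimal for the jump law: its exponent is $\beta/(4\beta+2d)$.
\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be a compound Poisson process (CPP) in $\RR^d$, so that
\[
X_t=\sum_{j=1}^{N_t}Y_j ,
\]
where $N$ is a Poisson process of intensity $\lambda$ and the jumps $Y_j$, independent of each other and of $N$, have density $r$. The law of $X$ is described by the L\'evy density $\nu=\lambda r$. Decompounding is the problem of recovering the true value $\nu_0=\lambda_0r_0$ from $X_\Delta,\dots,X_{n\Delta}$. We write $T=n\Delta$ for the time horizon.

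Frequentist methods for this problem go back to \cite{BG,vEGS}. Coca \cite{Coca} obtained adaptive minimax rates in all $L^p$-norms for $d=1$, and noted that adaptive posterior contraction for $\nu_0$ on the line was open. The Bayesian theory starts with Gugushvili, van der Meulen and Spreij \cite{GMS}. For fixed $\Delta$, a Dirichlet mixture prior and a $\beta$-smooth $r_0$, they proved contraction at the rate $n^{-\beta/(2\beta+d)}$ up to a logarithmic factor, and suggested that this is optimal. Their loss, also used in the high-frequency sequel \cite{GMS2}, is the Hellinger distance between the laws of the \emph{increments}. Contraction around the jump density itself was proved by Nickl and S\"ohl \cite{NS} in the supremum norm on the circle, and by Nguyen \cite{Ng} in $L^2([0,1]^d)$ for approximate Bayesian computation. Both papers assume that the smoothness is known and that the density is bounded away from zero. In these results the exponent is the same as for directly observed jumps.

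Here we study the Hellinger distance between L\'evy densities, which is equivalent to the Hellinger distance between the laws of the \emph{paths} $(X_t)_{t\le1}$. It dominates the loss of \cite{GMS}, and it leads to a different exponent. The reason is that a rare jump is hard to detect when sums of ordinary jumps often land in the same place. We show that the minimax rate is
\[
\max\bigl\{T^{-\beta/(2\beta+d)},\,n^{-\beta/(4\beta+d)}\bigr\}.
\]
The second term appears to be new, also as a frequentist rate. Our main result gives an adaptive posterior that contracts at this rate. The same posterior satisfies the conclusion of \cite{GMS} without the logarithm, over larger classes and uniformly in $\Delta\le 1$, and matching lower bounds are proved. A change of prior is necessary: with its usual Gaussian base measure, the prior of \cite{GMS} only reaches the exponent $\beta/(4\beta+2d)$.

The main tool is a robust test between Hellinger balls of L\'evy densities. It combines the convolution inverse of the increment law, familiar from \cite{NR,NS}, with a bounded test function in the spirit of \cite{Bar}. Tests are turned into estimators as in the Le Cam--Birg\'e theory \cite{Bir}. Their error probabilities are too large for the usual prior mass argument, an obstacle described in general by Hoffmann, Rousseau and Schmidt-Hieber \cite{HRS}. We therefore bound the posterior risk on average over the prior, and then equalize it by the fixed point map of Nash \cite{Nash}. Related game-theoretic choices of priors occur in \cite{RBGK,GPS}. Like the sieve priors of \cite{HRS}, the resulting prior shows what a posterior can achieve and is not meant for computation.

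Section~\ref{prelim} fixes the notation, and Section~\ref{main} states the results. The main theorem is proved in Section~\ref{pf-main}, and the two complementary theorems in Section~\ref{pf-low}. The proofs of all lemmas are collected in Section~\ref{pf-lem}.

\section{Preliminaries}\label{prelim}

We assume that $\Delta\in(0,1]$; any other fixed mesh is covered by rescaling time. As in \cite{GMS}, an upper bound $\lb$ on $\lambda_0$ is known. Put
\[
\cN=\{\nu\in L^1(\RR^d):\nu\ge0,\ \|\nu\|_1\le\lb+1\}.
\]
We denote by $\phi_\Sigma$ the centered normal density with covariance $\Sigma$, and set $\phi=\phi_I$ and $r_{F,\Sigma}=F*\phi_\Sigma$. Integrable functions are identified with measures, and $\|\cdot\|$ is the total variation norm of a measure or the Euclidean norm of a vector. Positive constants $c,C$ may change between occurrences.

\subsection{Likelihood and posterior}

The increments $Z_s=X_{s\Delta}-X_{(s-1)\Delta}$ are independent with law
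\[
\QQ_\nu=\exp_*(\Delta A_\nu),\qquad A_\nu=\nu-\|\nu\|_1\delta_0,\qquad
\exp_*(\mu)=\sum_{s\ge0}\frac{\mu^{*s}}{s!}.
\]
This law consists of an atom at zero and a part with a Lebesgue density $q_\nu$. Its convolution inverse $\QQ_\nu^{-1}=\exp_*(-\Delta A_\nu)$ satisfies
\begin{equation}\label{inv}
|\QQ_\nu^{-1}|\le e^{\Delta\lambda}\exp_*(\Delta\nu),\qquad \|\QQ_\nu^{-1}\|\le e^{2\Delta\lambda}.
\end{equation}
We write $\cZ_n=(Z_1,\dots,Z_n)$, and $\pp_\nu,\ee_\nu$ for probability and expectation under $\nu$. Likelihoods are taken relative to $\delta_0+\mathrm{Leb}$, and $\Pi(\cdot\,|\cZ_n)$ is the ordinary posterior of a prior $\Pi$.

\subsection{Distances}

For finite measures let $h^2(\mu,\mu')=\int(\sqrt{\dd\mu}-\sqrt{\dd\mu'})^2$. Besides $h(\nu,\nu')$ we use the scaled distance of \cite{GMS2},
\[
h_\Delta(\nu,\nu')=\Delta^{-1/2}h(\QQ_\nu,\QQ_{\nu'}).
\]
The squared Hellinger distance between the laws of the paths on $[0,t]$ equals $2-2\exp(-th^2(\nu,\nu')/2)$; see \cite[Remark 1]{GMS2}. Since an increment is a function of the path,
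\begin{equation}\label{dp}
h_\Delta\le h,\qquad h^2(\QQ^n_\nu,\QQ^n_{\nu'})\le Th^2(\nu,\nu')\le T\|\nu-\nu'\|_1 .
\end{equation}

\subsection{Classes of L\'evy densities}

Let $\beta,L>0$ and $U_z=z+[0,1)^d$ for $z\in\mathbb Z^d$. Let $e_l(f;z)$ be the $L^2(U_z)$-distance from $f$ to the functions that are polynomials of degree at most $\beta$ on each dyadic subcube of side $2^{-l}$. The class $\Theta(\beta,L)$ consists of all $\nu\ge0$ with $\|\nu\|_1\le\lb$ and
\begin{equation}\label{class}
\|\sqrt\nu\|_{L^2(U_z)}+\sup_{l\ge0}2^{l\beta}e_l(\sqrt\nu;z)\le L(1+\|z\|)^{-\beta-d},\qquad z\in\mathbb Z^d .
\end{equation}
This is a polynomially weighted condition of Besov type $B^\beta_{2,\infty}$ on $\sqrt\nu$. It allows zeros and polynomial tails, and for small $\beta$ also discontinuities and poles. It implies that $\int\|x\|\nu(x)\dd x$ is bounded over the class.

\section{Main result}\label{main}

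We first recall the setting and the theorem of \cite{GMS}, whose conditions originate in \cite{STG}. Here $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$, and $|k|$ is the order of a multi-index $k$.

\begin{assump}\label{truth}
We have $\lambda_0\in[\lu,\lb]$, where $0<\lu<\lb$. The density $r_0$ is bounded, and $r_0(x)\le C\exp(-b\|x\|^\tau)$ for some $C,b,\tau>0$. It has partial derivatives up to order $\lfloor\beta\rfloor$, and for some function $L_0$ and constants $\tau_0\ge0$, $\epsilon>0$,
\[
|D^kr_0(x+y)-D^kr_0(x)|\le L_0(x)e^{\tau_0\|y\|^2}\|y\|^{\beta-\lfloor\beta\rfloor},\qquad |k|=\lfloor\beta\rfloor,
\]
\[
\int\Bigl(\frac{L_0}{r_0}\Bigr)^{(2\beta+\epsilon)/\beta}r_0<\infty,\qquad
\int\Bigl(\frac{|D^kr_0|}{r_0}\Bigr)^{(2\beta+\epsilon)/|k|}r_0<\infty,\quad 1\le|k|\le\beta .
\]
\end{assump}

\begin{assump}\label{prior}
Under the prior $\Pi_{\rm D}$ we have $\nu=\lambda r_{F,\Sigma}$ with $\lambda,F,\Sigma$ independent. The density of $\lambda$ is supported on $[\lu,\lb]$ and is bounded there away from $0$ and $\infty$. The measure $F$ is a Dirichlet process whose finite base measure $\alpha$ has a positive density and satisfies $\alpha(\|z\|>x)\le C\exp(-cx^{a_1})$ for large $x$. The eigenvalues $\zeta_1\le\dots\le\zeta_d$ of $\Sigma^{-1}$ satisfy $\Pi_{\rm D}(\zeta_d\ge x)\le C\exp(-cx^{a_2})$ for large $x$, $\Pi_{\rm D}(\zeta_1<x)\le Cx^{a_3}$ for small $x$, and
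\[
\Pi_{\rm D}\bigl(s_j<\zeta_j<s_j(1+t),\ j\le d\bigr)\ge cs_1^{a_4}t^{a_5}\exp(-Cs_d^{\kappa/2})
\]
for $0<s_1\le\dots\le s_d$ and $0<t<1$. All constants are positive.
\end{assump}

\begin{thm}[{\cite[Theorem 2]{GMS}}]\label{old}
Let $\Delta=1$ and let Assumptions \ref{truth} and \ref{prior} hold. Put $d^*=\max(d,\kappa)$ and $\delta_n=n^{-\beta/(2\beta+d^*)}(\log n)^\ell$, where $\ell>\{d^*(1+1/\tau+1/\beta)+1\}/(2+d^*/\beta)$. Then, for some $M$, $\Pi_{\rm D}(h_1(\nu,\nu_0)>M\delta_n|\cZ_n)\to0$ in $\pp_{\nu_0}$-probability.
\end{thm}

Our classes contain every parameter covered by this theorem.

\begin{lemma}\label{incl}
Under Assumption~\ref{truth}, $\lambda_0r_0\in\Theta(\beta,L)$ for some $L$.
\end{lemma}

Define
\[
\eps_n=T^{-\beta/(2\beta+d)},\qquad \eta_n=\max\bigl\{\eps_n,\,n^{-\beta/(4\beta+d)}\bigr\},
\]
\[
A_n(M)=\bigl\{\nu\in\cN:\ h_\Delta(\nu,\nu_0)+\|\nu-\nu_0\|_1>M\eps_n\ \text{ or }\ h(\nu,\nu_0)>M\eta_n\bigr\}.
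\]
The following is our main result.

\begin{thm}\label{mainthm}
There is a prior $\Pi$, depending only on $d$, $\lb$ and $\Delta$ and carried by L\'evy densities $\lambda r_{F,\Sigma}$ with finitely supported $F$, that has the following property. For all $\beta,L>0$ there is $C=C(\beta,L,d,\lb)$ such that
\[
\sup_{\nu_0\in\Theta(\beta,L)}\ee_{\nu_0}\Pi\bigl(A_n(M)\big|\cZ_n\bigr)\le CM^{-1/4}\qquad\text{for all } n\ge1,\ M\ge1 .
\]
\end{thm}

All three rates are optimal. Moreover, the new exponent cannot be improved even for fixed parameters obeying Assumption~\ref{truth}. Estimators below take values in $\cN$ and may be randomized, so draws from a posterior are included.

\begin{thm}\label{lower}
{\rm(i)} For all $\beta,L>0$ there is $c=c(\beta,L,d,\lb)>0$ such that, whenever $T\ge1$,
\[
\inf_{\hat\nu}\sup_{\nu_0\in\Theta(\beta,L)}\pp_{\nu_0}\bigl(h(\hat\nu,\nu_0)\ge c\eta_n\bigr)\ge\tfrac18 .
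\]
The same holds for $h_\Delta$ and for the $L^1$-distance, with $\eps_n$ in place of $\eta_n$.

{\rm(ii)} Let $\Delta=1$ and $\gamma>\beta/(4\beta+d)$. For every sequence of estimators there is $\nu_0$ satisfying Assumption~\ref{truth} with $\limsup_n\pp_{\nu_0}(h(\hat\nu_n,\nu_0)\ge n^{-\gamma})\ge\frac18$.
\end{thm}

The last theorem determines what the Dirichlet mixture posterior achieves.

\begin{thm}\label{dpm}
Let $\Delta=1$ and let Assumption~\ref{prior} hold.

{\rm(i)} Under Assumption~\ref{truth}, for some $M$ and in $\pp_{\nu_0}$-probability,
\[
\Pi_{\rm D}\bigl(|\lambda-\lambda_0|+\|r-r_0\|_1+h^2(r,r_0)>M\delta_n\big|\cZ_n\bigr)\to0 .
\]

{\rm(ii)} Suppose that $\kappa\le d$ and that $\alpha$ is a multiple of a nondegenerate normal law. For every $\gamma>\beta/(4\beta+2d)$ there is $\nu_0$ satisfying Assumption~\ref{truth} with
\[
\liminf_{n\to\infty}\ee_{\nu_0}\Pi_{\rm D}\bigl(h(r,r_0)\le n^{-\gamma}\big|\cZ_n\bigr)=0 .
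\]
\end{thm}

Let us compare these statements. By Lemma~\ref{incl}, the prior $\Pi$ satisfies the conclusion of Theorem~\ref{old} with $d$ in place of $d^*$ and with any diverging sequence in place of $(\log n)^\ell$. In the stronger distance $h$ it is polynomially faster than $\Pi_{\rm D}$. Theorem~\ref{dpm}(ii) covers the Gaussian and inverse Wishart specification suggested in \cite{GMS} for every $d\ge2$. Finally, $\eta_n\asymp\eps_n$ exactly when $\Delta\lesssim T^{-2\beta/(2\beta+d)}$, so discrete sampling affects the Hellinger rate unless the mesh is this small.

\begin{remark}\label{rem}
The results transfer from $\nu$ to $(\lambda,r)$. Indeed, $|\lambda-\lambda_0|\le\|\nu-\nu_0\|_1$, and
\[
\|r-r_0\|_1\le2\lambda_0^{-1}\|\nu-\nu_0\|_1,\qquad h(r,r_0)\le2\lambda_0^{-1/2}h(\nu,\nu_0).
\]
Conversely, $h(\nu,\nu_0)\le|\sqrt\lambda-\sqrt{\lambda_0}|+\sqrt{\lambda_0}\,h(r,r_0)$, and the proportion of zero increments estimates $\lambda_0$ at the rate $T^{-1/2}$. The slow rate is therefore due to $r_0$.
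\end{remark}

\section{Proof of Theorem \ref{mainthm}}\label{pf-main}

We use three lemmas, of which the second is the essential one.

\begin{lemma}\label{stab}
There is $C_0=C_0(\lb)$ such that $\|\nu-\nu'\|_1\le C_0h_\Delta(\nu,\nu')$ on $\cN$.
\end{lemma}

Put $J_{h_\Delta}(t)=Tt^2$ and $J_h(t)=\min(Tt^2,nt^4)$.

\begin{lemma}\label{test}
There are $c_0,\xi\in(0,1)$, depending only on $\lb$, with the following property. Let $\rho\in\{h_\Delta,h\}$, $\nu_1,\nu_2\in\cN$ and $t=\rho(\nu_1,\nu_2)>0$. Some test based on $\cZ_n$ selects $\nu_i$ with $\pp_\nu$-probability at least $1-\exp(-c_0J_\rho(t))$ whenever $\nu\in\cN$ and $\rho(\nu,\nu_i)\le\xi t$, for $i=1,2$.
\end{lemma}

For $i\in\mathbb N$ and $p>0$, let $\Theta_{i,p}$ be the union of the classes $\Theta(\beta,i)$ with $1/i\le\beta\le i$ and $d/\beta\le p$. It increases with $p$.

\begin{lemma}\label{entropy}
There are constants $C_i\ge i$, depending only on $i$ and $d$, such that for all $p>0$ and $u\in(0,1]$ the set $\Theta_{i,p}$ is covered by at most $\exp(C_iu^{-p})$ $h$-balls of radius $u$ centered in it.
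\end{lemma}

Lemma~\ref{test} yields estimators in the standard way. Suppose that $\cK\subset\cN$ is covered by at most $e^H$ $\rho$-balls of radius $u$ with centers in $\cN$, and let $t\ge u/\xi$ satisfy $c_0J_\rho(t)\ge2H$. Test every pair of centers at distance at least $t$. Let $\hat\nu$ be the first center that wins all its tests, or the first center if none does. If $\nu\in\cK$, a center within $u$ of $\nu$ wins all its tests except with probability $e^{H-c_0J_\rho(t)}$, and then $\hat\nu$ is within $t$ of that center. Hence
\begin{equation}\label{est}
\sup_{\nu\in\cK}\pp_\nu\bigl(\rho(\hat\nu,\nu)>2t\bigr)\le e^{-c_0J_\rho(t)/2}.
\end{equation}

\subsection{A family of priors}

Consider integer triples $a=(j,i,k)$ with $1\le i\le j$ and $d/i\le k/j\le di$, and put $\Theta_a=\Theta_{i,k/j}$. The index $a$ will serve the class $\Theta_a$ at horizons $T\in[2^j,2^{j+1})$, that is, for
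\[
n_j\le n<n_{j+1},\qquad n_j=\lceil2^j/\Delta\rceil .
\]
Finite normal mixtures are dense in $L^1$ among densities, and $h^2\le\|\cdot\|_1$. By Lemma~\ref{entropy} there is thus a finite set $S_a^\circ$ of functions $\lambda r_{F,\Sigma}$, with $0<\lambda\le\lb$ and $F$ finitely supported, whose Hausdorff $h$-distance from $\Theta_a$ is at most $2^{-j}$. Let $K_j$ be the sum of the cardinalities of all these sets with first index at most $j$.

Replace each $\nu^\circ=\lambda r_{F,\Sigma}\in S_a^\circ$ by
\begin{equation}\label{mark}
\nu=\nu^\circ+2^{-j}\phi_\Sigma(\cdot-x),
\end{equation}
and call the resulting set $S_a\subset\cN$. We take $x$ so far out that, given at least one jump from the added component in $(0,\Delta]$, we have $\|Z_1\|>K_j^2$ with probability at least $1/2$. Then
\begin{equation}\label{kill}
\pp_\nu(\|Z_1\|\le K_j^2)\le1-\tfrac12\bigl(1-e^{-\Delta2^{-j}}\bigr)\le\exp(-\Delta2^{-j}/4),\qquad\nu\in S_a .
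\end{equation}
The added component lets the data discard $S_a$ once $T$ is much larger than $2^j$. This is why one prior can serve all sample sizes.

Let $w_a$ be proportional to $2^{-j-k-C_i}$ with $\sum_aw_a=1$; then $w_a\ge2^{-j-k-C_i}$. For a family $\pi=(\pi_a)$ of probability vectors on the sets $S_a$, put
\[
\Pi_\pi=\sum_aw_a\pi_a .
\]
We write $\pp_\pi$ for the joint law of a parameter $\vartheta\sim\Pi_\pi$ and the data it generates.

\subsection{A bound valid for every $\pi$}

Fix $a=(j,i,k)$ and an integer $1\le m\le j$. For the rest of this section, constants depend only on $i$, $d$ and $\lb$. Put
\[
p=\frac kj,\qquad j_*=\frac{2j}{2+p},\qquad u_1=2^{-j_*/2},\qquad u_2=\max\bigl\{u_1,n_j^{-1/(4+p)}\bigr\}.
\]
For $u\in\{u_1,u_2\}$ we have
\begin{equation}\label{urange}
j/(4+p)\le\log_2(1/u)\le j_*/2 ,
\end{equation}
and at sample size $n_j$ we have $J_{h_\Delta}(u_1)\ge u_1^{-p}$ and $J_h(u_2)\ge u_2^{-p}$.

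Call an index $b=(j',i',k')$ \emph{early} if $K_{j'}\le2^j$, and \emph{regular} if
\[
j'\ge j_*\qquad\text{and}\qquad k'\le p\min(j,j')+m-C_{i'}/2 .
\]
Let $\cK$ be the union of $\Theta_a$ and of all $S_b$ with $b$ early or regular. The early indices contribute at most $2^j$ points. If $b$ is regular, then $i'\le2(k+m)$ and
\[
k'/j'\le p(i'):=p+m/j_*-C_{i'}/(2j).
\]
Moreover, every point of $S_b$ is within $2^{-j'}+2^{-j'/2}\le2u_1$ of $\Theta_{i',p(i')}$. By \eqref{urange}, for $u\in\{u_1,u_2\}$,
\[
C_{i'}u^{-p(i')}\le C_{i'}2^{-C_{i'}/(8+2p)}\,2^{m/2}u^{-p}\lesssim2^{m/2}u^{-p},
\]
uniformly in $i'$. Also $u^{-p}\ge2^{jp/(4+p)}\gtrsim j$. Lemma~\ref{entropy} now shows that $\cK$ is covered by at most $\exp(C2^{m/2}u^{-p})$ $h$-balls of radius $3u$, and hence by as many $h_\Delta$-balls.

Apply \eqref{est} to $\cZ_{n_j}$ twice, with $(\rho,t)=(h_\Delta,D2^mu_1)$ and $(\rho,t)=(h,D2^mu_2)$, where $D$ is a large constant. This gives estimators $\hat\nu_1,\hat\nu_2$ and a random set
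\[
\cC_{a,m}=\bigl\{\nu\in\cN:\ h_\Delta(\nu,\hat\nu_1)\le2D2^mu_1,\ h(\nu,\hat\nu_2)\le2D2^mu_2\bigr\},
\]
which does not depend on $\pi$ and satisfies
\begin{equation}\label{cover}
\sup_{\nu\in\cK}\pp_\nu(\nu\notin\cC_{a,m})\le2\exp\bigl(-2^{jp/(4+p)}\bigr)\lesssim w_a2^{-j}.
\end{equation}

Let $G_j=\{\max_{s\le n_j}\|Z_s\|\le4^j\}$. If $b$ is not early, \eqref{kill} gives $\pp_\nu(G_j)\le\exp(-2^{j-j'}/4)$ on $S_b$. We sum $w_b\exp(-2^{j-j'}/4)$ over the indices that are not regular. Those with $j'<j_*$ contribute at most $\exp(-2^{jp/(2+p)}/4)\lesssim w_a2^{-j}$. For the others we sum first over $k'>p\min(j,j')+m-C_{i'}/2$ and put $s=j-j'$. Their contribution is at most
\[
w_a2^{C_i+1-m}\sum_{i'\ge1}2^{-C_{i'}/2}\sum_{s\in\mathbb Z}2^{s+p\max(s,0)}e^{-2^s/4}\lesssim w_a2^{-m}.
\]
Together with \eqref{cover}, this proves that for every $\pi$,
\begin{equation}\label{avg}
\pp_\pi\bigl(\{\vartheta\notin\cC_{a,m}\}\cap G_j\bigr)\lesssim w_a2^{-m}.
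\end{equation}

\subsection{Choice of $\pi$}

Under $\pp_\pi$ the variables $W_n=1_{G_j}\Pi_\pi(\cC_{a,m}^c|\cZ_n)$, $n\ge n_j$, form a martingale with values in $[0,1]$, whose mean is the left side of \eqref{avg}. Let $W^*_{a,m}=\max_{n_j\le n<n_{j+1}}W_n$. Doob's inequality gives $\pp_\pi(W^*_{a,m}>2^{-m/2})\lesssim w_a2^{-m/2}$. Since $\Pi_\pi\ge w_a\pi_a$, it follows that $\sum_{\nu}\pi_a(\nu)\ee_\nu W^*_{a,m}\lesssim2^{-m/2}$. Thus, for every $\pi$,
\[
\bar g_a(\pi):=\sum_{\nu\in S_a}\pi_a(\nu)g_a(\nu,\pi)\lesssim1,\qquad\text{where}\quad
g_a(\nu,\pi)=\sum_{m=1}^j2^{m/4}\ee_\nu W^*_{a,m}.
\]

The set of all $\pi$ is a countable product of simplices, hence convex and compact in the product topology. Each $g_a(\nu,\cdot)$ is continuous on it. Indeed, coordinatewise convergence of $\pi$ implies convergence of $\Pi_\pi$ in total variation, and so $L^1$-convergence of the joint density of $(\vartheta,\cZ_n)$. The marginal density of $\cZ_n$ is positive. Therefore each $W_n$ converges in $\pp_\nu$-probability, and bounded convergence applies.

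Put $f_a(\nu)=\max\{g_a(\nu,\pi)-\bar g_a(\pi),0\}$. By the Schauder--Tychonoff theorem, the continuous map
\[
\pi_a(\nu)\longmapsto\frac{\pi_a(\nu)+f_a(\nu)}{1+\sum_{\nu'\in S_a}f_a(\nu')}
\]
has a fixed point $\pi$. There $f_a(\nu)=\pi_a(\nu)\sum_{\nu'}f_a(\nu')$. For each $a$, some $\nu$ with $\pi_a(\nu)>0$ has $g_a(\nu,\pi)\le\bar g_a(\pi)$, so all $f_a$ vanish. We take $\Pi=\Pi_\pi$, and obtain
\begin{equation}\label{equal}
\ee_\nu W^*_{a,m}\lesssim2^{-m/4}\qquad\text{for every }\nu\in S_a\text{ and }1\le m\le j .
\end{equation}

\subsection{Completion of the proof}

Given $\beta$ and $L$, fix an integer $i\ge\max(\beta,1/\beta,L)$. If $T<2^i$, then $A_n(M)$ is empty once $M$ exceeds a constant. Otherwise let $2^j\le T<2^{j+1}$, $k=\lceil jd/\beta\rceil$ and $a=(j,i,k)$. Then $\Theta(\beta,L)\subset\Theta_a$ and $0\le p-d/\beta\le1/j$, whence $u_1\lesssim\eps_n$. If $n_j\le4^j$, then likewise $n_j^{-1/(4+p)}\lesssim n^{-\beta/(4\beta+d)}$, and if $n_j>4^j$, then $u_2=u_1$. In both cases $u_2\lesssim\eta_n$.

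Let $\nu_0\in\Theta(\beta,L)$ and $1\le m\le j$. By Lemma~\ref{stab} there is a constant $D'$ such that $\nu_0\in\cC_{a,m}$ implies $A_n(D'2^m)\subset\cC_{a,m}^c$. Therefore
\[
\ee_{\nu_0}\Pi\bigl(A_n(D'2^m)|\cZ_n\bigr)\le\pp_{\nu_0}(\nu_0\notin\cC_{a,m})+\pp_{\nu_0}(G_j^c)+\ee_{\nu_0}W_n .
\]
The first term is $O(2^{-j})$ by \eqref{cover}. The second is at most $4^{-j}T\int\|x\|\nu_0\lesssim2^{-j}$. For the third, choose $\nu^\circ\in S_a^\circ$ with $h(\nu^\circ,\nu_0)\le2^{-j}$, and let $\nu$ be given by \eqref{mark}. Since $\QQ_{\nu^\circ}\le e^{\Delta2^{-j}}\QQ_\nu$, relations \eqref{dp} and \eqref{equal} give
\[
\ee_{\nu_0}W_n\le\sqrt T\,2^{-j}+e^2\,\ee_\nu W_n\lesssim2^{-m/4}.
\]
For $D'$ large, $A_n(D'2^j)$ is empty. The theorem follows by monotonicity in $M$. \qed

\section{Proofs of Theorems \ref{lower} and \ref{dpm}}\label{pf-low}

The next lemma quantifies how sums of $k$ jumps conceal a perturbation $u$.

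\begin{lemma}\label{hide}
Let $\nu,u\in\cN$, $k\ge1$ and $V=2^kk!\,\Delta^{2-k}\int u^2/\nu^{*k}$. With constants depending only on $\lb$,
\begin{equation}\label{chi}
\int\frac{(\Delta\,\QQ_\nu*u)^2}{q_\nu}\lesssim V,
\end{equation}
\begin{equation}\label{hel}
h^2(\QQ_{\nu'+u},\QQ_{\nu'})\lesssim V+\|u\|_1^2\qquad\text{for all integrable }\nu'\ge\nu .
\end{equation}
\end{lemma}

We also need a supply of densities satisfying Assumption~\ref{truth}.

\begin{lemma}\label{blocks}
Let $b_l(x)=\phi(x)\{1+t_lg_l(x/\sigma_l)\}$, where $t_l\in[0,1]$, $\sigma_l\in(0,1]$, $|g_l|\le1/2$, and the $g_l$ are smooth with derivatives of each order bounded uniformly in $l$. Let $m_l>0$ and $z_l\in\RR^d$ satisfy
\[
\sum_lm_l\bigl\{e^{\|z_l\|^\tau}+(t_l\sigma_l^{-\beta})^{2+\epsilon/\beta}\bigr\}<\infty
\]
for some $\epsilon>0$ and $\tau\in(0,1]$. Then the density proportional to $\sum_lm_lb_l(\cdot-z_l)$ meets the conditions on $r_0$ in Assumption~\ref{truth}.
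\end{lemma}

In the constructions of fixed parameters, $\Lambda$ runs through the numbers $2^{8^s}$, $s\ge1$, so that the successor of $\Lambda$ is $\Lambda^8$. We then write $\sigma=\sigma_\Lambda=2^{-\Lambda}$, and $o(1)$ refers to $\Lambda\to\infty$.

\subsection{Proof of Theorem \ref{lower}}

We use Assouad's argument in the following form. Let $\nu_\omega$ be indexed by $\omega\in\{0,1\}^N$. Suppose that $h(\QQ^n_{\nu_\omega},\QQ^n_{\nu_{\omega'}})\le1/2$ when $\omega,\omega'$ differ in one coordinate, and that $\rho(\nu_\omega,\nu_{\omega'})\ge2s$ when they differ in at least $N/8$ coordinates, for a metric $\rho$. For uniform $\omega$, any guess errs in at least $N/4$ coordinates on average, and hence in at least $N/8$ coordinates with probability at least $1/8$. Taking as the guess the hypothesis nearest to $\hat\nu$, we get
\begin{equation}\label{assouad}
2^{-N}\sum_\omega\pp_{\nu_\omega}\bigl(\rho(\hat\nu,\nu_\omega)\ge s\bigr)\ge\tfrac18 .
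\end{equation}
Fix a smooth $\psi\not\equiv0$ with $0\le\psi\le1/2$ and support in $(0,1)^d$. For dyadic $\sigma\le1$ put $g_\omega=\sum_v\omega_v\psi(\cdot-v)$, where $v\in\{0,\dots,\sigma^{-1}-1\}^d$ and $N=\sigma^{-d}$.

(i) Let $f\ge0$ be smooth and compactly supported, equal to $1$ on $[2,4]^d\cup[-4,-1]^d$ and to a constant $\theta\in\{0,1\}$ on $[0,1]^d$. Put
\[
\nu_\omega=c^2\{f+\sigma^\beta g_\omega(\cdot/\sigma)\}^2 .
\]
For small $c$, independent of $\sigma$, these functions lie in $\Theta(\beta,L)$. To see this, approximate $\sigma^\beta g_\omega(\cdot/\sigma)$ by zero when $2^{-l}\ge\sigma$, and by Taylor polynomials otherwise.

Take first $\theta=1$. By \eqref{dp}, neighboring sample laws have squared Hellinger distance $O(T\sigma^{2\beta+d})$. Each differing coordinate adds at least a multiple of $\sigma^{\beta+d}$ to the $L^1$-distance. With $\sigma$ a small multiple of $T^{-1/(2\beta+d)}$, \eqref{assouad} gives the lower bound $\eps_n$ in $L^1$. Lemma~\ref{stab} and \eqref{dp} carry it over to $h_\Delta$ and $h$.

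Now take $\theta=0$. Then $\nu_\omega\ge\nu:=c^2f^2$ and $\nu^{*2}\ge c^4$ on $[0,1]^d$. Neighbors differ by a function $0\le u\le\sigma^{2\beta}$ supported on a subcube of volume $\sigma^d$. By \eqref{hel} with $k=2$, their sample laws have squared Hellinger distance $O(n\sigma^{4\beta+d})$, uniformly in $\Delta$. Each differing coordinate adds a fixed multiple of $\sigma^{2\beta+d}$ to $h^2(\nu_\omega,\nu_{\omega'})$. With $\sigma$ a small multiple of $n^{-1/(4\beta+d)}$, \eqref{assouad} gives the lower bound $n^{-\beta/(4\beta+d)}$ for $h$.

(ii) Choose $\beta'>\beta$ with $\beta'/(4\beta+d)<\gamma$, and points $z_\Lambda$ of norm $\Lambda^{2/3}$. For a sequence $\omega=(\omega^\Lambda)$ of binary arrays put
\[
\nu_\omega(x)=c\phi(x)+c\sum_{\Lambda\ge\Lambda_0}\sigma_\Lambda^{2\beta'}\phi(x-z_\Lambda)\Bigl\{1+g_{\omega^\Lambda}\Bigl(\frac{x-z_\Lambda}{\sigma_\Lambda}\Bigr)\Bigr\},
\qquad c=\frac{\lu+\lb}2 .
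\]
For large $\Lambda_0$, all $\nu_\omega$ satisfy Assumption~\ref{truth}, by Lemma~\ref{blocks} with $\tau=1$ and $\epsilon=\beta'-\beta$.

Fix all arrays except $\omega^\Lambda$. On $z_\Lambda+[0,1]^d$ the terms other than the $\Lambda$th are $O(\exp(-\Lambda^{4/3}/4))$ in total, so $\nu_\omega\asymp\sigma^{2\beta'}$ there. Each differing coordinate thus adds at least a multiple of $\sigma^{2\beta'+d}$ to $h^2$. For $k=\lceil\Lambda^{2/3}\rceil$ we have $2^kk!=\sigma^{-o(1)}$, and $(c\phi)^{*k}\ge\sigma^{o(1)}$ on this cube. By \eqref{hel}, neighboring increment laws have squared Hellinger distance at most $\sigma^{4\beta'+d-o(1)}$. For $n=\lceil\sigma^{-4\beta-d}\rceil$ and large $\Lambda$, \eqref{assouad} therefore holds with $\rho=h$ and $s\asymp\sigma^{\beta'}$, which exceeds $n^{-\gamma}$. Average over independent uniform arrays. The reverse Fatou lemma then yields the required $\omega$. \qed

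\subsection{Proof of Theorem \ref{dpm}}

Part (i) follows from Theorem~\ref{old}, Lemma~\ref{stab}, Remark~\ref{rem} and $h^2\le\|\cdot\|_1$.

For (ii) we build a density with three features. An oscillation forces $\Sigma$ to be small. A low, wide plateau then needs more mixture components than the posterior provides. A few bumps conceal the plateau from the likelihood.

Choose $\beta<\beta_1<\beta_2<2\beta$ with $\beta_2/(4\beta_1+2d)<\gamma$. For each $\Lambda$ let $R=\Lambda^8=2^k$, and put $g(x)=(2d)^{-1}\sum_i\cos x_i$,
\[
f_\Lambda=\frac{\sigma^\beta}{\Lambda}\,\phi\, g(\cdot/\sigma),\qquad
v_\Lambda=e^{-\sqrt\Lambda}\sum_{s=0}^{k-1}\sum_{y\in\{0,1\}^d}\phi(\cdot-2^sy),
\]
\[
u_\Lambda=\frac{\sigma^{\beta_2}}{R^d}\sum_{z\in\{0,\dots,R-1\}^d}\phi(\cdot-z),\qquad
\nu_0=c_*\Bigl\{\phi+\sum_\Lambda(f_\Lambda+v_\Lambda+u_\Lambda)\Bigr\},
\]
where $c_*$ makes $\lambda_0=(\lu+\lb)/2$. The function $\phi+\sum f_\Lambda$ is a convex combination of $\phi$ and the blocks $\phi\{1+\sigma_\Lambda^\beta g(\cdot/\sigma_\Lambda)\}$. Lemma~\ref{blocks} with $\tau=1/32$ therefore gives Assumption~\ref{truth}.

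Fix a large $\Lambda$ and set
\[
n=\lceil\sigma^{-2\beta_1-d}\rceil,\qquad N=\sigma^{-d}\Lambda^{3d+1},\qquad u=c_*u_\Lambda .
\]
Note that $\log n\asymp\Lambda$. Let $\nu^\Lambda$ be $\nu_0$ with $u$ and all terms of index above $\Lambda$ removed. Then $\|\nu_0-\nu^\Lambda-u\|_1\le n^{-2}$. We use the stick-breaking representation of $F$, with independent $\mathrm{Beta}(1,\alpha(\RR^d))$ fractions and independent normal atoms.

\emph{Step 1: prior mass.} Let $B=\{\nu:\|\nu-\nu^\Lambda\|_1\le n^{-2}\}$. We claim that
\begin{equation}\label{mass}
\Pi_{\rm D}(B)\ge\exp(-CNR^2).
\end{equation}
The function $\phi(x)\cos\langle y,x\rangle$ is the convolution of $\phi_{\sigma^2I}$ with
\[
\phi_{(1-\sigma^2)I}(x)\,\cos\frac{\langle y,x\rangle}{1-\sigma^2}\;\exp\frac{\sigma^2\|y\|^2}{2(1-\sigma^2)} ,
\]
and the last factor is at most $e$ when $\|y\|\le1/\sigma$. Hence $\nu^\Lambda=H*\phi_{\sigma^2I}$ with $H\ge0$. The Gaussian terms of $\nu^\Lambda$ have $O(\Lambda^d)$ distinct centers, and $H$ has mass $o(n^{-3})$ at distance more than $\Lambda$ from all of them. The rest of $H$ lives on $O(\sigma^{-d}\Lambda^{2d})$ cubes of side $\sigma$ within distance $O(R)$ of the origin.

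We now match moments, as in \cite{GV01}. On each cube, Carath\'eodory's theorem replaces $H$ by a measure with at most $(\Lambda+1)^d$ atoms and the same moments up to order $\Lambda$. The $s$th derivative of $\phi$ in a unit direction has $L^1$-norm at most $\sqrt{s!}$. By Taylor's formula, the mixture thus changes in $L^1$ by $O(\{d^{\Lambda+1}/(\Lambda+1)!\}^{1/2})=o(n^{-3})$. We obtain a mixture with at most $N\le n$ atoms.

The event $B$ occurs if the initial fractions and atoms of $F$ are within $n^{-4}$ of those of this mixture, $\lambda$ is within $n^{-3}$ of its mass, and all $\zeta_j$ lie in $(\sigma^{-2},\sigma^{-2}(1+n^{-3}))$. These conditions have probability at least $(n^{-C}e^{-CR^2})^N\exp(-C\sigma^{-\kappa})$. As $\kappa\le d$, this proves \eqref{mass}.

\emph{Step 2: two exceptional sets.} Let $E_1=\{\max_i\Sigma_{ii}>\sigma^2\Lambda^2\}$. Let $E_2$ be the event that the atoms after the $n$th carry weight above $1/n$, or that at least $\Lambda N$ of the first $n$ atoms have norm above $R/4$. By Markov's inequality and a union bound,
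\[
\Pi_{\rm D}(E_2)\le ne^{-cn}+(ne^{-cR^2})^{\Lambda N}\le\exp(-c'\Lambda NR^2).
\]
Let $y_i$ be the $i$th coordinate vector divided by $\sigma$, and let $\mathcal F$ denote the Fourier transform. The statistic $\cos\langle y_i,Z_1\rangle1_{\{Z_1\ne0\}}$ has mean $e^{-\lambda}\operatorname{Re}(e^{\mathcal F\nu(y_i)}-1)$. On $B$ we have $\mathcal F\nu(y_i)=(1+o(1))c_*\sigma^\beta/(4d\Lambda)$ for all $i$. On $E_1$ we have $|\mathcal F\nu(y_i)|\le\lb e^{-\Lambda^2/2}$ for some $i$. Hoeffding's inequality gives a test $\Psi$ of $B$ against $E_1$ whose errors are at most $d\exp(-cn\sigma^{2\beta}/\Lambda^2)\le\exp(-\Lambda NR^2)$.

For $W=\Pi_{\rm D}(E_1\cup E_2|\cZ_n)$, Bayes' formula yields
\[
\int_B\ee_\nu W\,\dd\Pi_{\rm D}(\nu)\le\sup_B\ee_\nu\Psi+\sup_{E_1}\ee_\nu(1-\Psi)+\Pi_{\rm D}(E_2).
\]
In view of \eqref{mass}, there is $\nu\in B$ with $\ee_\nu W\le\exp(-\sigma^{-d})$. We fix this $\nu$.

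\emph{Step 3: passage to $\nu_0$.} By binary expansion, every $z\in\{0,\dots,R-1\}^d$ is a sum of $k$ centers of $v_\Lambda$. So $(\nu^\Lambda)^{*k}\ge(c_*e^{-\sqrt\Lambda})^k\phi_{kI}(\cdot-z)$. Since $\phi\le k^{d/2}\phi_{kI}$ and $k=8\log_2\Lambda$, we get $u\le a(\nu^\Lambda)^{*k}$ with $a=\sigma^{\beta_2-o(1)}$.

Put $\tilde u=\min(u,a\nu^{*k})$ and $\mu=\|\tilde u\|_1\lesssim\sigma^{\beta_2}$. Then $\|u-\tilde u\|_1\le ak(\lb+1)^kn^{-2}\le n^{-2}$. By \eqref{dp}, $\|\QQ_{\nu_0}^n-\QQ^n_{\nu+\tilde u}\|\to0$. Fix $s_0$ with $n\mu^{s_0+1}\to0$, and let
\[
\tilde\QQ=e^{-\mu}\,\QQ_\nu*\sum_{s=0}^{s_0}\frac{\tilde u^{*s}}{s!}.
\]
This is a part of $\QQ_{\nu+\tilde u}$ of mass at least $1-\mu^{s_0+1}$, so $\|\QQ_{\nu_0}^n-\tilde\QQ^n\|\to0$. As $\tilde u^{*s}\le a^s\nu^{*ks}$, inequality \eqref{chi} gives, for $1\le s\le s_0$,
\[
\int\frac{(\QQ_\nu*\tilde u^{*s})^2}{q_\nu}\lesssim2^{ks}(ks)!\,(a\mu)^s\le\sigma^{2\beta_2-o(1)} .
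\]
Expanding the square and using $e^{-2\mu}(2e^\mu-1)\le1$, we find $\int(\dd\tilde\QQ/\dd\QQ_\nu)^2\dd\QQ_\nu\le1+\sigma^{2\beta_2-o(1)}$. Since $\beta_2>\beta_1$, the Cauchy--Schwarz inequality gives
\[
\ee_{\nu_0}W\le o(1)+\exp\bigl(\tfrac12n\sigma^{2\beta_2-o(1)}-\tfrac12\sigma^{-d}\bigr)\to0 .
\]

\emph{Step 4: the plateau is missed.} Outside $E_1\cup E_2$, each kernel has mass at most $1/n$ beyond distance $\sigma\Lambda^2$ from its center. Remove from $[R/2,R]^d$ the balls of this radius around those of the first $n$ atoms that have norm above $R/4$, and call the remainder $U$. The volume removed is $O(\Lambda^{5d+2})=o(R^d)$. Hence $\int_Ur_0\gtrsim\sigma^{\beta_2}$, while $\int_Ur\le2/n=o(\sigma^{\beta_2})$. It follows that $h(r,r_0)\ge c\sigma^{\beta_2/2}>n^{-\gamma}$ outside $E_1\cup E_2$, for large $\Lambda$. Step 3 completes the proof. \qed

\section{Proofs of the lemmas}\label{pf-lem}

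\begin{proof}[Proof of Lemma~\ref{incl}]
For related results on the smoothness of roots see \cite{RSH}. Let $m=\lfloor\beta\rfloor$. On $\{r_0>0\}$ let $s$ be the largest of $1$, $(L_0/r_0)^{1/\beta}$ and $(|D^kr_0|/r_0)^{1/|k|}$, $1\le|k|\le m$. Then $\int s^{2\beta+\epsilon}r_0<\infty$. We claim that for every cube $I$ of side $\sigma\le1$,
\begin{equation}\label{local}
\inf_{\deg P\le m}\int_I(\sqrt{r_0}-P)^2\lesssim\sigma^{2\beta}\int_Is^{2\beta}r_0 .
\end{equation}
Let $c\le1$ be a small constant. If $\sigma s>c$ throughout $I\cap\{r_0>0\}$, take $P=0$. Otherwise choose $x$ in this set such that $t=\sigma s(x)\le c$ and $s(x)$ is at most twice the infimum of $s$ over the set. For $x+y\in I$, Taylor's formula gives
\[
r_0(x+y)=r_0(x)\{1+P_0(y)+O(t^\beta)\}.
\]
Here $P_0$ has degree at most $m$ and no constant term, and its monomials of degree $l$ are $O(t^l)$. For small $c$, both $1+P_0$ and the expression in braces lie in $[1/2,3/2]$. Expand $\sqrt{1+P_0}$ to order $m$ in $P_0$, and discard the monomials of degree above $m$. Both operations cost $O(t^{m+1})=O(t^\beta)$. So the left side of \eqref{local} is $O(\sigma^dr_0(x)t^{2\beta})$. Since $r_0\ge r_0(x)/2$ and $s\ge s(x)/2$ on $I$, the claim follows.

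Summing \eqref{local} over subcubes and applying H\"older's inequality,
\[
2^{2l\beta}e_l(\sqrt{r_0};z)^2\lesssim\int_{U_z}s^{2\beta}r_0\lesssim\Bigl(\int_{U_z}r_0\Bigr)^{\epsilon/(2\beta+\epsilon)}.
\]
By the tail condition, $\int_{U_z}r_0$ decays faster than any power of $\|z\|$. This gives \eqref{class}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{stab}]
We use a logarithmic series as in \cite{BG}, but expand around $\QQ_\nu$. Both laws have mass one, and $\int q_\nu\le\Delta(\lb+1)$. Hence, by the Cauchy--Schwarz inequality,
\[
\|\QQ_{\nu'}-\QQ_\nu\|\le2\|q_{\nu'}-q_\nu\|_1\lesssim\sqrt\Delta\,h(\QQ_\nu,\QQ_{\nu'})=\Delta h_\Delta(\nu,\nu').
\]
By \eqref{inv}, the measure $\mu=\QQ_{\nu'}*\QQ_\nu^{-1}-\delta_0$ also has norm $O(\Delta h_\Delta(\nu,\nu'))$. It remains to show that $\Delta\|\nu-\nu'\|_1\lesssim\|\mu\|$. This is trivial if $\|\mu\|>1/2$.

Otherwise $\mu_1=\sum_{s\ge1}(-1)^{s+1}\mu^{*s}/s$ converges, and $\|\mu_1\|\le2\|\mu\|$. The Fourier transforms of $\mu_1$ and $\Delta(A_{\nu'}-A_\nu)$ are continuous, vanish at the origin and have the same exponential. Since $\RR^d$ is connected, they coincide. Thus $\Delta\|\nu'-\nu\|_1\le\|\mu_1\|\le2\|\mu\|$.
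\end{proof}

\begin{proof}[Proof of Lemma~\ref{test}]
We use the theorem of Le Cam and Birg\'e (see \cite[Appendix D]{GV17}): two dominated convex sets of laws at Hellinger distance at least $s$ can be tested from $n$ independent observations with both errors at most $e^{-ns^2/2}$. Apply it to the Hellinger balls of radius $\sqrt\Delta\,t/3$ around $\QQ_{\nu_1}$ and $\QQ_{\nu_2}$, among laws dominated by $\delta_0+\mathrm{Leb}$. This settles the case $\rho=h_\Delta$, for any $\xi\le1/3$.

Now let $t=h(\nu_1,\nu_2)$. Let $c_1\le1$ be a small constant and $\xi=c_1/3$. If $h_\Delta(\nu_1,\nu_2)\ge c_1t$, the preceding test works, because $h_\Delta\le h$. So assume that $h_\Delta(\nu_1,\nu_2)<c_1t$. Define
\[
\chi=\frac{\nu_2-\nu_1}{\nu_2+\nu_1},\qquad g(z)=\int\chi(z+y)\,\QQ_{\nu_1}^{-1}(\dd y),
\]
with $0/0=0$ and with the value at the origin set to $\chi(0)=0$. Then $|\chi|\le1$, $g$ is bounded by \eqref{inv}, and
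\[
S:=\int\chi(\nu_2-\nu_1)=\int\chi^2(\nu_1+\nu_2)\in[t^2,2t^2].
\]

Let $h(\nu,\nu_i)\le\xi t$. Then $\|\chi\sqrt\nu\|_2\le\|\chi\sqrt{\nu_i}\|_2+\xi t\le2t$, and so
\[
\Bigl|\int\chi(\nu-\nu_i)\Bigr|\le h(\nu,\nu_i)\,\|\chi(\sqrt\nu+\sqrt{\nu_i})\|_2\le4\xi t^2 .
\]
Moreover $h_\Delta(\nu,\nu_1)\le2c_1t$, so $\|A_\nu-A_{\nu_1}\|\le4C_0c_1t$ by Lemma~\ref{stab}. Since $\chi(0)=0$,
\[
\ee_\nu g(Z_1)=\int\chi\,\dd\exp_*\bigl(\Delta(A_\nu-A_{\nu_1})\bigr)=\Delta\int\chi(\nu-\nu_1)+O(\Delta^2c_1^2t^2).
\]
For $c_1$ small, depending only on $\lb$, we conclude that
\[
\bigl|\ee_\nu g(Z_1)-\Delta S1_{\{i=2\}}\bigr|\le\Delta t^2/4 .
\]
By the Cauchy--Schwarz inequality and \eqref{inv},
\[
\ee_\nu g^2(Z_1)\lesssim\int\chi^2\,\dd\exp_*\bigl(\Delta(\nu+\nu_1)\bigr)\lesssim\Delta\int\chi^2(\nu+\nu_1)+\Delta^2\lesssim\Delta t^2+\Delta^2 .
\]
Select $\nu_2$ if $n^{-1}\sum_sg(Z_s)>\Delta S/2$, and $\nu_1$ otherwise. An error requires a deviation of at least $\Delta t^2/4$ from the mean. By Bernstein's inequality, its probability is at most
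\[
\exp\Bigl(-\frac{cn\Delta^2t^4}{\Delta t^2+\Delta^2}\Bigr)\le\exp\bigl(-\tfrac c2\min(Tt^2,nt^4)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{entropy}]
This is the piecewise polynomial argument of \cite{BS}; we check that the constants are uniform. Suppose that $\Theta_{i,p}\neq\emptyset$, and put $b=\max(d/p,1/i)\in[1/i,i]$. All members satisfy \eqref{class} with $L=i$, exponent $b$ and polynomials of degree at most $i$. Constants below depend only on $i$ and $d$.

Consider first functions $f$ on one unit cube with $\|f\|_2\le1$ and $\|f-P_lf\|_2\le2^{-lb}$, where $P_l$ is the orthogonal projection on the piecewise polynomials of level $l$ and $P_{-1}=0$. For $u<1$ let $J$ be minimal with $2^{-Jb}\le u/2$. The function $P_lf-P_{l-1}f$ lies in a ball of radius $2^{-(l-1)b}$ in a space of dimension $O(2^{ld})$. Approximating it within $2^{l-J}u/4$ for $0\le l\le J$ produces a $u$-net whose log-cardinality is
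\[
\lesssim\sum_{l\le J}2^{ld}(1+J-l)\lesssim u^{-d/b}.
\]
For $u\ge1$ the zero function is a $u$-net.

On $U_z$ apply this with radius $i(1+\|z\|)^{-b-d}$ and precision $u_z=cu(1+\|z\|)^{-3d/4}$, where $\sum_zu_z^2=u^2/4$. The total log-cardinality is
\[
\lesssim u^{-d/b}\sum_z(1+\|z\|)^{-d-d^2/(4i)}\lesssim u^{-p}.
\]
Doubling the radius moves the centers into the class.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{hide}]
Let $\lambda=\|\nu\|_1$ and
\[
a_s=e^{-\Delta\lambda}\frac{\Delta^{s+1}}{s!}\,\nu^{*s}*u,\qquad
b_s=e^{-\Delta\lambda}\frac{\Delta^{s+k}}{(s+k)!}\,\nu^{*(s+k)} .
\]
Then $\Delta\QQ_\nu*u=\sum_{s\ge0}a_s$ and $q_\nu\ge\sum_{s\ge0}b_s$. By the Cauchy--Schwarz inequality,
\[
\frac{(\sum a_s)^2}{\sum b_s}\le\sum\frac{a_s^2}{b_s},\qquad
\frac{(\nu^{*s}*u)^2}{\nu^{*(s+k)}}\le\nu^{*s}*\frac{u^2}{\nu^{*k}} .
\]
Since $(s+k)!/s!\le2^{s+k}k!$, the integral in \eqref{chi} is at most $Ve^{-\Delta\lambda}\sum_s(2\Delta\lambda)^s/s!=e^{\Delta\lambda}V$.

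Convolution with $\QQ_{\nu'-\nu}$ does not increase $h$, so in \eqref{hel} we may take $\nu'=\nu$. Put $x=\Delta\|u\|_1$ and consider the chain
\[
\QQ_\nu,\qquad\QQ_\nu+\Delta\QQ_\nu*u,\qquad\QQ_\nu*\exp_*(\Delta u),\qquad\QQ_{\nu+u}.
\]
The successive squared Hellinger distances are at most the integral in \eqref{chi}, $e^x-1-x$ and $(e^{x/2}-1)^2$. This proves \eqref{hel}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{blocks}]
Choose $\delta>0$ with $4\delta p\le1$ for every exponent $p$ in the integrals of Assumption~\ref{truth}. Consider one block $b=\phi+t\phi g(\cdot/\sigma)\ge\phi/2$. The derivatives of order $s\le\lfloor\beta\rfloor+1$ of its two terms are $O(\phi^{1-\delta})$ and $O(t\sigma^{-s}\phi^{1-\delta})$. On the segment from $x$ to $x+y$ we have
\[
\phi^{1-\delta}\lesssim\phi(x)^{1-2\delta}e^{\tau_0\|y\|^2},\qquad\tau_0=1/(2\delta).
\]
For the second term, use the mean value theorem if $\|y\|\le\sigma$ and the triangle inequality otherwise. Treat the first term in the same way with $\sigma=1$. This shows that $b$ satisfies the H\"older condition with envelope $C(1+t\sigma^{-\beta})\phi^{1-2\delta}$. Since $\int\phi^{1-2\delta p}<\infty$ and $t\le1$, every integral of Assumption~\ref{truth}, computed for $b$, is $O(1+(t\sigma^{-\beta})^{2+\epsilon/\beta})$.

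The series of the blocks, of their derivatives of order at most $\beta$ and of their envelopes converge uniformly. For $p\ge1$, H\"older's inequality gives
\[
\frac{(\sum_lx_l)^p}{(\sum_ly_l)^{p-1}}\le\sum_l\frac{x_l^p}{y_l^{p-1}},\qquad x_l\ge0,\ y_l>0,
\]
so the integrals for the sum are finite. Finally, $e^{\|x\|^\tau}\phi(x-z)\lesssim e^{\|z\|^\tau}$ gives boundedness and the tail condition.
\end{proof}

\end{document}
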